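# Class Sampling Quantizes the Transferability–Discriminability Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The geometry-aware constraint of Luo, Ren and Chen for Unsupervised Domain Adaptation (UDA) weighs domain coherence against class orthogonality through a parameter $\lambda$. When it is evaluated on all $k$ classes at once, its minimizers undergo one transition: the class subspaces are orthogonal for $\lambda<1+\sqrt2$ and identical for $\lambda>1+\sqrt2$. We ask what happens when each batch contains only $m$ of the classes. For every $2\le m<k$, the transition opens into a window, and we find both endpoints in closed form. For $m=k-1$, we also determine the whole trade-off in the limit of large feature dimension. The optimal class subspaces form tight fusion frames, whose redundancy runs through all positive scalars that are sums of $k$ projections. Thus, omitting one class per batch turns one transition into infinitely many when $k\ge4$. When $k\ge5$, there is also a continuum of weights for which no finite dimension attains the optimal loss per dimension.

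## 1. Introduction

A useful representation for UDA should match the two domains and keep the classes apart. The GET model of Luo et al. (2021) expresses both goals through nuclear norms. It rewards the coherence $\mathcal L_{DC}$ between the source and target parts of each class, and penalizes the failure $\mathcal L_{CO}$ of class orthogonality. Its trade-off theorem describes the minimum of $\mathcal L_{CO}-\lambda\mathcal L_{DC}$. For $\lambda\le1+\sqrt2$ the two goals are met together, and for larger $\lambda$ all classes collapse onto one subspace.

That theorem assumes that every class is present when the loss is evaluated. Training uses batches, and class-level adaptation methods often build a batch by first drawing a subset of the classes (Kang et al., 2019). The two terms react differently to this. Domain coherence is a sum over classes, so sampling only rescales it. Class orthogonality involves the classes jointly, so a batch can miss dependencies among them.

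In this work, we determine how class sampling changes the trade-off. There are three contributions.

- We prove two sharp, dimension-free inequalities between the nuclear norms of sampled and full collections of classes, for all $m$ and $k$ (Theorem 3.4).
- We find the exact weights at which orthogonality ends and collapse begins (Theorem 3.5). The safe range $\lambda\le1+\sqrt2$ shrinks to
$$\lambda\le(1+\sqrt2)\,\frac{1-\sqrt{(k-m)/(k-1)}}{1+\sqrt{(k-m)/k}}.$$
- For $m=k-1$, we find the optimal loss per dimension at every weight (Theorems 3.6 and 3.7). For four classes, the total dimension of the optimal class subspaces, divided by the feature dimension, climbs the staircase
$$1,\ \tfrac43,\ \tfrac32,\ \tfrac85,\ \tfrac53,\ \dots,\ 2,\ \dots,\ \tfrac52,\ \tfrac83,\ 3,\ 4.$$

## 2. Related Work

### 2.1. Norm-Based Learning

Qiu & Sapiro (2015) introduced the nuclear norm criterion for class orthogonality, and Lezama et al. (2018) used it to train deep networks. Luo et al. (2021) added domain coherence and identified the threshold $1+\sqrt2$. The extended study of Luo et al. (2024, Theorem 3) has the same two regimes for positive weights.

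These trade-off theorems concern the case $m=k$. The intermediate geometries found here are optimal in that case only at the single weight $1+\sqrt2$, where they all tie.

### 2.2. Sums of Projections and Block Matrices

Kruglyak et al. (2002; 2003) determined which scalars are sums of $k$ projections. Dykema et al. (2019) used the irrational points of this set to show that the set of quantum correlations is not closed, and our non-attainment statement follows their mechanism. Tight fusion frames also arise as minimizers of frame potentials (Massey et al., 2008). The commutant argument in Theorem 3.6 is standard in that area.

Lemma 3.2(i) is a form of the eigenvalue inequalities behind spectral bounds on the chromatic number (Hoffman, 1970; Ando & Lin, 2015; Elphick et al., 2025), and we do not claim it as new. Representing a trace functional through a matrix pencil is in the spirit of Frenkel (2023) and Heinävaara (2025). The closest result to Theorem 3.4 is due to Lee & Lami (2026). They compare a Gram matrix with its block diagonal to bound a quantum testing error by pairwise errors, and regular simplices show that their constant is asymptotically sharp.

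Our inequalities concern a different functional and are exact for each $k$ and $m$. Unlike a frame potential, our objective does not assume that the class matrices are multiples of projections. That property has to be proved.

## 3. Proposed Analysis

Let $k\ge3$ and $\lambda>0$. The source and target features of class $i$ are $Z_i^s\in\mathbb R^{d\times n_i^s}$ and $Z_i^t\in\mathbb R^{d\times n_i^t}$, with $n_i^s,n_i^t\ge d$. Write $Z_i=[Z_i^s,Z_i^t]$, and let $Z_S$ concatenate the $Z_i$ with $i\in S$. As in the original trade-off theorem, labels are given and the features are free variables. The only constraint is that the two domain matrices have spectral norms $\|Z^s\|_\sigma,\|Z^t\|_\sigma\le\alpha$.

A batch consists of all samples from a uniformly random set $S$ of $m$ classes. The expected geometry-aware loss is
$$\mathcal L_m=\mathbb E_S\Big[\sum_{i\in S}\|Z_i\|_*-\|Z_S\|_*-\lambda\sum_{i\in S}\big(\|Z_i^s\|_*+\|Z_i^t\|_*-\|Z_i\|_*\big)\Big].$$
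The original objective is $\mathcal L_k$. We assume $2\le m<k$ and put
$$\kappa=\frac{\lambda}{1+\sqrt2},\qquad \delta(a)=\sqrt{a(a-1)}-(a-1)\quad(a\ge1).$$
The function $\delta$ is concave and strictly increasing, with $\delta(1)=0$.

### 3.1. Motivation

We first eliminate the two domains. Let
$$A_i=\frac{Z_iZ_i^T}{2\alpha^2},\qquad T=\sum_iA_i\preceq I,\qquad N_j=\mathbb E_{|S|=j}\operatorname{tr}\Big(\sum_{i\in S}A_i\Big)^{1/2}.$$
Call the features *aligned* if $Z_i^s(Z_i^s)^T=Z_i^t(Z_i^t)^T$ for all $i$. Strict concavity of $A\mapsto\operatorname{tr}A^{1/2}$ gives $\|Z_i^s\|_*+\|Z_i^t\|_*\le\sqrt2\|Z_i\|_*$, and hence
$$\mathcal L_m\ge-\sqrt2\,\alpha\,\Gamma_m,\qquad \Gamma_m=N_m-(1-\kappa)mN_1, \tag{1}$$
with equality exactly for aligned features. Every tuple $A_i\succeq0$ with $T\preceq I$ comes from aligned features. So the minimizers of $\mathcal L_m$ are the aligned features that maximize $\Gamma_m$.

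Call $(A_i)$ an *$a$-frame* if $A_i=P_i/a$, where the $P_i$ are orthogonal projections, possibly zero, with $\sum_iP_i=aI$. This is a tight fusion frame of redundancy $a=\sum_i\operatorname{rank}(A_i)/d$. Four examples will be used.

- The $1$-frames have orthogonal class subspaces.
- The lines through the vertices of a centered regular simplex in $\mathbb R^{k-1}$ form a frame with $a=k/(k-1)$.
- The projections $(0,I,\dots,I)$ form a $(k-1)$-frame.
- The $k$-frame $A_i=I/k$ is total collapse.

For $m=k-1$, put $b=(k-1)(1-\kappa)$. Then
$$k\Gamma_{k-1}=\mathcal J_b:=\sum_i\big[\operatorname{tr}(T-A_i)^{1/2}-b\operatorname{tr}A_i^{1/2}\big].$$
In an $a$-frame, the matrices $A_i$ together have $ad$ eigenvalues $1/a$ and $(k-a)d$ eigenvalues $0$. Therefore
$$\mathcal J_b=d\,V_b(a),\qquad V_b(a)=k-1+\delta(a)-b\sqrt a. \tag{2}$$
The real maximizer of $V_b$ moves continuously with $b$. However, not every redundancy exists.

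**Theorem 3.1** (Kruglyak et al., 2002). *Let $\Sigma_k$ be the set of $a>0$ such that $aI$ is a sum of $k$ orthogonal projections on a nonzero Hilbert space. Then $\Sigma_3=\{1,\frac32,2,3\}$. For $k\ge4$,*
$$\Sigma_k\cup\{0\}=\Lambda_k\cup[a_\infty,k-a_\infty]\cup(k-\Lambda_k),\qquad a_\infty=\frac{k-\sqrt{k^2-4k}}2.$$
*Here $\Lambda_k$ consists of $0$, $1$ and their iterates under $a\mapsto1+1/(k-1-a)$. Both sequences increase to $a_\infty$. Every rational point of $\Sigma_k$ is realized in finite dimension.*

A complex realization gives a real one of twice the dimension. It remains to decide whether the objective can fill the gaps of $\Sigma_k$ with matrices that are not frames. We will show that it cannot.

### 3.2. Geometry-Aware Transfer with Sampled Classes

We first prove the sampling inequalities and deduce the two thresholds for every $m$. We then treat the window between them for $m=k-1$.

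#### 3.2.1. Sampling Inequalities

A Hermitian matrix with $k\times k$ blocks is *hollow* if its diagonal blocks vanish. Let $H\succ-I$ be hollow, with negative eigenvalues $-x_1\le-x_2\le\cdots<0$. For a function $h$ with $h(0)=0$, define
$$\hat h(x)=h(-x)+(k-1)\,h\Big(\frac{x}{k-1}\Big),\qquad X[h]=\operatorname{tr}h(H)-\sum_l\hat h(x_l).$$
We use the functions
$$\psi(x)=x-\log(1+x),\qquad u_\gamma(x)=\frac{x^2}{1+\gamma x}\quad(0\le\gamma\le1).$$
They are convex on $(-1,\infty)$ and have minimum $0$ at $0$.

A nonnegative list *weakly majorizes* another if, after padding with zeros, the sum of its $j$ largest entries is at least as large for every $j$. It then has at least as large a sum under any convex nondecreasing function vanishing at $0$.

**Lemma 3.2.**

**(i)** *The spectrum of $H$ lies in $(-1,k-1)$. If $h$ is convex and nondecreasing on $[0,k-1)$, then $X[h]\ge0$.*

**(ii)** *Let $U$ be the block diagonal part of $u_\gamma(H)$. Its eigenvalues weakly majorize the list containing $k$ copies of each $w_l=\hat u_\gamma(x_l)/k$.*

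*Proof.* **(i)** Take orthonormal eigenvectors $v_l$ for the eigenvalues $-x_l$. Let $\mathcal E_j$ be spanned by the individual block components of $v_1,\dots,v_j$. It contains these vectors and has dimension at most $kj$. Its projection $Q_j$ is block diagonal, so $\operatorname{tr}Q_jH=0$.

The complement of $v_1,\dots,v_j$ in $\mathcal E_j$ has dimension at most $(k-1)j$, and the compression of $H$ to it has trace $x_1+\dots+x_j$. By Ky Fan's principle, the $(k-1)j$ largest eigenvalues of the positive part $H_+$ have at least this sum.

Partial sums of a decreasing list are concave in the index. Hence the positive eigenvalues of $H$ weakly majorize the list containing $k-1$ copies of each $x_l/(k-1)$. This gives $X[h]\ge0$. The same argument for $-H$, with $j=1$, bounds the largest eigenvalue of $H$ by a sum of at most $k-1$ of the numbers $x_l<1$.

**(ii)** The compression $H^{(j)}$ of $H$ to $\mathcal E_j$ is hollow and has $-x_1,\dots,-x_j$ among its eigenvalues. Jensen's inequality in its eigenbasis, followed by (i), gives
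$$\operatorname{tr}Q_jU=\operatorname{tr}Q_ju_\gamma(H)\ge\operatorname{tr}u_\gamma(H^{(j)})\ge k\sum_{l\le j}w_l.$$
Since $U\succeq0$ and the $w_l$ are nonincreasing, we conclude as in (i). ∎

We apply this lemma to two operations $H\mapsto H'$, each with two associated constants:

- **(a)** $H'=H_S$ is the principal submatrix on $m$ random blocks, with $p=\frac{m-1}{k-1}$ and $\theta=\frac mk\,p$.
- **(b)** $H'=-H/(k-1)$, with $p=\theta=(k-1)^{-2}$.

In either case, define $e$ on $[0,1)$ by $e(0)=0$ and
$$e'(x)=\frac{\theta kx}{(1-px)(k-1+x)}=\rho(x)\,\hat\psi'(x),\qquad \rho(x)=\theta\,\frac{1-x}{1-px}. \tag{3}$$
The function $\rho$ is decreasing and is at most $\theta$.

**Lemma 3.3.** *For both operations,*
$$\mathbb E\operatorname{tr}\psi(H')\ge\sum_le(x_l)+\theta X[\psi].$$
*If $H=r(I_k-\mathbf 1\mathbf 1^T)$ with $0<r<1/(k-1)$, then equality holds and $X[\psi]=0$.*

*Proof.* **(a)** Since $\operatorname{tr}H_S=0$, we have $\operatorname{tr}u_1(H_S)=\operatorname{tr}[(I+H_S)^{-1}-I]$.

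Fix $i$ and condition on $i\in S$. Let $K$ be $H$ with block row and column $i$ removed, and let $C$ be block column $i$ without its diagonal block. With $S'=S\setminus\{i\}$, the Schur complement formula gives
$$\big((I+H_S)^{-1}\big)_{ii}=(I-M_S)^{-1},\qquad M_S=C_{S'}^*(I+K_{S'})^{-1}C_{S'}\prec I.$$
Let $\Pi$ project onto the blocks in $S'$. Completing the square shows that, for every $W$,
$$M_S\succeq W^*\Pi C+C^*\Pi W-W^*\Pi(I+K)\Pi W.$$
Put $\gamma=\frac{m-2}{k-2}$. Then $\mathbb E\Pi=pI$, and $\mathbb E\,\Pi K\Pi=p\gamma K$ because $K$ is hollow. Choosing $W=(I+\gamma K)^{-1}C$ gives
$$I\succ\mathbb EM_S\succeq pY,\qquad Y=C^*(I+\gamma K)^{-1}C.$$
The function $M\mapsto\operatorname{tr}[(I-M)^{-1}-I]$ is convex and increasing on $M\prec I$. Its conditional expectation at $M_S$ is therefore at least $p\operatorname{tr}Y(I-pY)^{-1}$.

Next, the Schur complement formula for $I+\gamma H$ and the identity $(1+\gamma x)^{-1}=1-\gamma x+\gamma^2u_\gamma(x)$ give
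$$U_{ii}=Y(I-\gamma^2Y)^{-1}.$$
For $\gamma=0$, this simply says $U_{ii}=C^*C$. With $\beta=p-\gamma^2>0$, it follows that $\beta U_{ii}\prec I$ and $Y(I-pY)^{-1}=U_{ii}(I-\beta U_{ii})^{-1}$. Multiplying by $\mathbb P(i\in S)=m/k$ and summing over $i$, we obtain
$$\mathbb E\operatorname{tr}u_1(H_S)\ge\theta\operatorname{tr}U(I-\beta U)^{-1}.$$

The function $y/(1-\beta y)-y$ is convex and nondecreasing on $[0,1/\beta)$. Also $\operatorname{tr}U=k\sum_lw_l+X[u_\gamma]$. So Lemma 3.2(ii) gives
$$\operatorname{tr}U(I-\beta U)^{-1}\ge k\sum_l\frac{w_l}{1-\beta w_l}+X[u_\gamma].$$
Direct calculation yields
$$w_l=\frac{x_l^2}{(1-\gamma x_l)(k-1+\gamma x_l)},\qquad\frac{w_l}{1-\beta w_l}=\frac{x_l^2}{(1-px_l)(k-1+x_l)}.$$
Since $u_\gamma''(x)=2(1+\gamma x)^{-3}$, Lemma 3.2(i) applies to $u_\gamma-u_1$. Hence
$$\mathbb E\operatorname{tr}u_1(H_S)\ge\sum_lx_le'(x_l)+\theta X[u_1]. \tag{4}$$
Apply (4) to $sH$ and integrate against $ds/s$ on $(0,1)$. The identity $\int_0^1u_1(sx)\,ds/s=\psi(x)$ proves the claim.

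**(b)** Put $h(x)=\psi(-x/(k-1))$. Differentiation shows that $\hat h=e$, so $\operatorname{tr}\psi(H')=\sum_le(x_l)+X[h]$. The function $h-\theta\psi$ vanishes with its derivative at $0$. On $[0,k-1)$, its second derivative is
$$(k-1-x)^{-2}-(k-1)^{-2}(1+x)^{-2}\ge0.$$
Thus $X[h]\ge\theta X[\psi]$.

Finally, $r(I_k-\mathbf 1\mathbf 1^T)$ has the eigenvalue $-(k-1)r$ once and $r$ with multiplicity $k-1$. So $X$ vanishes identically, which gives equality in (b). The matrix $H_S$ has the eigenvalue $-(m-1)r$ once and $r$ with multiplicity $m-1$, which gives equality in (4). ∎

The two constants of the trade-off are
$$\kappa_-=\frac{1-\sqrt{(k-m)/(k-1)}}{1+\sqrt{(k-m)/k}},\qquad \kappa_+=1-\frac1{\sqrt m}\Big(1-\frac{\delta(m)}{\delta(k)}\Big).$$
They satisfy $0<\kappa_-<\kappa_+<1$. The middle inequality holds because concavity of $\delta$ gives $1-\kappa_+\le\frac{k-m}{k-1}\le\sqrt{\frac{k-m}{k-1}}<1-\kappa_-$.

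**Theorem 3.4** (Sampling). *Let $A_1,\dots,A_k\succeq0$ and put $F_j=N_j/\sqrt j$. Then*

**(i)** $N_1-N_m/m\ \ge\ \kappa_-\,(N_1-N_k/k)$, *with equality for the simplex frame;*

**(ii)** $F_m-F_1\ \le\ \frac{\delta(m)}{\delta(k)}\,(F_k-F_1)$, *with equality for multiples of $(0,I,\dots,I)$.*

*Proof.* Let $G=D+H\succeq0$, where $D$ is block diagonal and $H$ is hollow. Put $\Phi=\operatorname{tr}D^{1/2}-\operatorname{tr}G^{1/2}$. For operations (a) and (b), respectively, put
$$\Phi'=\mathbb E\big[\operatorname{tr}D_S^{1/2}-\operatorname{tr}G_S^{1/2}\big],\qquad \Phi'=\operatorname{tr}D^{1/2}-\operatorname{tr}\Big(D-\frac H{k-1}\Big)^{1/2}.$$
We first find the best constant $c$ in $\Phi'\ge c\,\Phi$.

For $t>0$, the matrix $H_t=(D+tI)^{-1/2}H(D+tI)^{-1/2}$ is hollow and satisfies $H_t\succ-I$. Lemma 3.2(i) gives $H_t\prec(k-1)I$, so $D-H/(k-1)\succeq0$. The identity
$$\sqrt y=\frac1{2\pi}\int_0^\infty\log(1+y/t)\,\frac{dt}{\sqrt t}$$
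now gives
$$\Phi=\frac1{2\pi}\int_0^\infty\operatorname{tr}\psi(H_t)\frac{dt}{\sqrt t},\qquad\Phi'=\frac1{2\pi}\int_0^\infty\mathbb E\operatorname{tr}\psi(H_t')\frac{dt}{\sqrt t}.$$

For $0<x<1$, let $n(x,t)$ count the eigenvalues of $H_t$ below $-x$. By Sylvester's law of inertia, this is the number of negative eigenvalues of $G-(1-x)D+xtI$. Equivalently, it counts the eigenvalues of $D-G/(1-x)$ above $xt/(1-x)$. Therefore
$$\frac1{2\pi}\int_0^\infty n(x,t)\frac{dt}{\sqrt t}=\frac1\pi\sqrt{\frac{1-x}x}\;\omega(x),\qquad\omega(x)=\operatorname{tr}\Big(D-\frac G{1-x}\Big)_+^{1/2}.$$
The function $\omega$ is bounded and nonincreasing, because $G\succeq0$.

Let $d\mu=\frac1\pi\sqrt{(1-x)/x}\,\hat\psi'(x)\,dx$, a finite positive measure on $(0,1)$. Let $\Xi\ge0$ be the integral of $X[\psi]$, evaluated at $H_t$, against $dt/(2\pi\sqrt t)$. For $g=e$ and $g=\hat\psi$, the negative eigenvalues of $H_t$ satisfy $\sum_lg(x_l)=\int_0^1g'(x)n(x,t)\,dx$. Tonelli's theorem, Lemma 3.3 and (3) give
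$$\Phi=\int\omega\,d\mu+\Xi,\qquad\Phi'\ge\int\rho\,\omega\,d\mu+\theta\,\Xi.$$
Both $\rho$ and $\omega$ are nonincreasing. Chebyshev's integral inequality therefore yields
$$\Phi'\ge c\,\Phi,\qquad c=\frac{\int\rho\,d\mu}{\int d\mu}\le\theta. \tag{5}$$

For $G=kI_k-\mathbf 1\mathbf 1^T$, we have $\omega\equiv\sqrt{k-1}$, $\Xi=0$, and equality in Lemma 3.3. So $c$ equals $\Phi'/\Phi$ at this matrix, where $\Phi=\sqrt k\,\delta(k)$.

**(i)** In case (a), this matrix has
$$\Phi'=m\sqrt{k-1}-(m-1)\sqrt k-\sqrt{k-m}=m\Big(\frac1{\sqrt k+\sqrt{k-m}}-\frac1{\sqrt k+\sqrt{k-1}}\Big).$$
Dividing by the same expression at $m=k$ gives $c=\frac mk\kappa_-$. Now apply (5) to $G=(A_i^{1/2}A_j^{1/2})_{i,j}$, for which $\Phi=kN_1-N_k$ and $\Phi'=mN_1-N_m$. The simplex gives equality because $kI_k-\mathbf 1\mathbf 1^T$ is its Gram matrix, up to scale.

**(ii)** In case (b), the same matrix has
$$\Phi'=k\sqrt{k-1}-\sqrt k-\sqrt{k(k-1)(k-2)}=\sqrt k\,\big(\delta(k)-\delta(k-1)\big).$$
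Hence $c=1-\delta(k-1)/\delta(k)$. Apply (5) to $G=(Q\otimes I)(A_1\oplus\dots\oplus A_k)(Q\otimes I)^*$, where $Q$ is the unitary Fourier matrix of order $k$. Each diagonal block of $G$ is $T/k$, and $D-H/(k-1)$ is unitarily equivalent to $\bigoplus_i(T-A_i)/(k-1)$. Thus $\Phi=k(F_k-F_1)$ and $\Phi'=k(F_k-F_{k-1})$. This proves (ii) for $m=k-1$.

Apply that case within every set of $j$ classes and average. The result is
$$F_{j-1}-F_1\le\frac{\delta(j-1)}{\delta(j)}(F_j-F_1).$$
Chaining these inequalities for $j=m+1,\dots,k$ proves (ii). For $(0,I,\dots,I)$, we have $F_j-F_1=d\,\delta(j)/k$, which gives equality. ∎

#### 3.2.2. Orthogonality and Collapse

**Theorem 3.5** (Two Thresholds).

**(i)** *If $\kappa\le\kappa_-$, then*
$$\min\mathcal L_m=(\sqrt2-2)\,\alpha\lambda d\,\frac mk.$$
*For $\kappa<\kappa_-$, the minimizers are exactly the aligned $1$-frames. For $\kappa>\kappa_-$ and $d\ge k-1$, no minimizer has orthogonal class subspaces.*

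**(ii)** *If $\kappa\ge\kappa_+$, then*
$$\min\mathcal L_m=\sqrt{2/k}\;\alpha d\,\big((1-\kappa)m-\sqrt m\big).$$
*For $\kappa>\kappa_+$, the minimizers are exactly the aligned $k$-frames. For $\kappa<\kappa_+$, these are not minimizers.*

*Proof.* **(i)** Put $\Delta=N_1-N_k/k$, which is nonnegative by the triangle inequality for the nuclear norm. Theorem 3.4(i) gives
$$\Gamma_m=\kappa\frac mkN_k+m\big[\kappa\Delta-(N_1-N_m/m)\big]\le\kappa\frac mkN_k+m(\kappa-\kappa_-)\Delta. \tag{6}$$
Since $N_k\le d$, this is at most $\kappa md/k$ when $\kappa\le\kappa_-$. Every $1$-frame attains that value.

If $\kappa<\kappa_-$, attaining it forces $T=I$ and $\Delta=0$. Then $\sum_i\operatorname{tr}A_i^{1/2}=d=\sum_i\operatorname{tr}A_i$, so each $A_i$ is a projection.

Now let $\kappa>\kappa_-$. Orthogonal classes have $\Delta=0$, and so $\Gamma_m\le\kappa md/k$. The direct sum of a simplex frame and a $1$-frame on the remaining dimensions has $N_k=d$, $\Delta>0$ and equality in (6). It is strictly better.

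**(ii)** Put $\eta=1-(1-\kappa)\sqrt m$, so that $\kappa\ge\kappa_+$ means $\eta\ge\delta(m)/\delta(k)$. Theorem 3.4(ii) gives
$$\frac{\Gamma_m}{\sqrt m}=\eta F_k+(F_m-F_1)-\eta(F_k-F_1)\le\eta F_k+\Big(\frac{\delta(m)}{\delta(k)}-\eta\Big)(F_k-F_1).$$
Here $F_k\le d/\sqrt k$, with equality exactly when $T=I$. By strict concavity, $F_k\ge F_1$, with equality exactly when all the $A_i$ coincide. This proves the statements for $\kappa\ge\kappa_+$. For $\kappa<\kappa_+$, the frame $(0,I,\dots,I)/(k-1)$ gives equality in the display and is strictly better than collapse. ∎

#### 3.2.3. Frame Structure

From now on, $m=k-1$. The next result holds in every feature dimension.

**Theorem 3.6** (Structure). *Let $0<b<\sqrt{k-1}$. If $b\ne1$, every maximizer of $\mathcal J_b$ is an orthogonal direct sum of frames, possibly of different redundancies. If $b=1$, the only other possible summands are lines shared by exactly two classes. Each such line contributes $k-2=V_1(1)=V_1(2)$.*

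*Proof.* Fix a maximizer $(A_i)$.

*Step 1: $T=I$.* Suppose that $Tv=\tau v$ for a unit vector $v$ and some $\tau<1$. If $\tau=0$, adding $vv^T$ to $A_1$ increases $\mathcal J_b$ by $k-1-b>0$.

If $\tau>0$, replace each $A_i$ by $MA_iM$, where $M=I+\varepsilon vv^T$. This is feasible for small $\varepsilon>0$. For $E\succeq0$, we have $\operatorname{tr}(MEM)^{1/2}=\operatorname{tr}(E^{1/2}M^2E^{1/2})^{1/2}$. Differentiating on the range of $E$ shows that its derivative at $\varepsilon=0$ is $v^TE^{1/2}v$. Operator concavity of the square root gives
$$(T-A_i)^{1/2}\succeq\frac1{\sqrt{k-1}}\sum_{j\ne i}A_j^{1/2}.$$
So the derivative of $\mathcal J_b$ is at least $(\sqrt{k-1}-b)\sum_iv^TA_i^{1/2}v>0$, a contradiction. Thus $T=I$, and
$$\mathcal J_b=\sum_i\operatorname{tr}f(A_i),\qquad f(x)=\sqrt{1-x}-b\sqrt x.$$

*Step 2: the eigenvalues can be varied freely.* Split $\mathbb R^d$ into orthogonal minimal subspaces invariant under all the $A_i$. Restrict to one of them, of dimension $n$. The restricted tuple is again a maximizer, and any symmetric matrix commuting with it is scalar.

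Consider the map $(O_i)\mapsto\sum_iO_iA_iO_i^T$ on $k$-tuples of orthogonal matrices. Its derivative at the identity sends skew-symmetric $(\Omega_i)$ to $\sum_i[\Omega_i,A_i]$. A symmetric matrix orthogonal to this image commutes with every $A_i$, so it is scalar. The image is therefore the space of all traceless symmetric matrices.

By the implicit function theorem, every nearby tuple of total trace $n$ can be conjugated, one matrix at a time, to a tuple with sum $I$. Hence the combined list of positive eigenvalues of the $A_i$ locally maximizes $\sum f$ among lists with sum $n$.

*Step 3: the positive eigenvalues are equal.* If some $A_i$ has eigenvalue $1$, its eigenvector is annihilated by the other matrices. Then $n=1$ and we have a $1$-frame. Otherwise the list has $R+1$ entries in $(0,1)$ with sum $n$. Since $R$ is an integer, $R\ge n$.

All entries have the same value of $f'$. The function $f'(x)=-\frac12\big((1-x)^{-1/2}+bx^{-1/2}\big)$ is strictly concave, so there are at most two distinct entries. Suppose that there are two, $x<y$. Then $f''(x)>0$. The value $x$ occurs only once, since two copies could be improved to $x\pm\varepsilon$. Thus $y=(n-x)/R$.

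Vary $x$ along this line, and write $x=\sin^2\xi$ and $y=\sin^2\zeta$ with $0<\xi<\zeta<\pi/2$. Then
$$\frac d{dx}\big[f(x)+Rf(y)\big]=\tfrac12(\csc\xi-\csc\zeta)(B-b), \tag{7}$$
where
$$B=\frac{\sec\zeta-\sec\xi}{\csc\xi-\csc\zeta}=\tan\xi\,\tan\zeta\,\tan\frac{\xi+\zeta}2.$$
Because $1\le n\le R$,
$$\frac1{Ry(1-y)}=\frac1{n-x}+\frac1{R-n+x}\le\frac1{1-x}+\frac1x=\frac1{x(1-x)}.$$
For $R\ge2$, it follows that
$$\frac d{dx}\log(\tan\xi\tan\zeta)=\frac1{2x(1-x)}-\frac1{2Ry(1-y)}\ge0,$$
$$\frac d{dx}(\xi+\zeta)=\frac1{2\sqrt{x(1-x)}}-\frac1{2R\sqrt{y(1-y)}}>0.$$
So $B$ is strictly increasing. By (7), the critical point is a strict local minimum along the line, which is a contradiction.

If $R=1$, then $n=1$ and $x+y=1$. In this case $B=1$, and (7) forces $b=1$. This is the exceptional line, and its value is $k-2+f(x)+f(1-x)=k-2$.

In every other case, all positive eigenvalues equal $n/(R+1)$. The summand is then a frame of redundancy $(R+1)/n$. ∎

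#### 3.2.4. Overall Trade-off

Let $V_b^*=\max_{a\in\Sigma_k}V_b(a)$. Call $a\in\Sigma_k$ *optimal* if it attains this maximum.

**Theorem 3.7** (Quantized Trade-off). *Let $m=k-1$ and $b=(k-1)\big(1-\lambda/(1+\sqrt2)\big)$.*

**(i)** *For every $\lambda>0$ and every $d$,*
$$\mathcal L_{k-1}\ge-\frac{\sqrt2\,\alpha d}k\,V_b^*,\qquad\text{and}\qquad\lim_{d\to\infty}\frac{\min\mathcal L_{k-1}}d=-\frac{\sqrt2\,\alpha}k\,V_b^*. \tag{8}$$

**(ii)** *Suppose that the optimal $a$ is unique. Then the bound is attained exactly by the aligned $a$-frames. Moreover, any sequence of minimizers with $d\to\infty$ satisfies*
$$\frac1{\sqrt2\,\alpha d}\sum_i\|Z_i\|_*\longrightarrow\sqrt a.$$

**(iii)** *Every $a\in\Sigma_k$ is uniquely optimal for some $\lambda>0$. An isolated point is uniquely optimal on an open interval of weights. The transition between consecutive points $a<a'$ occurs at*
$$\lambda=(1+\sqrt2)\Big(1-\frac{\delta(a')-\delta(a)}{(k-1)(\sqrt{a'}-\sqrt a)}\Big). \tag{9}$$

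*Proof.* The derivative of $\delta(a)$ with respect to $\sqrt a$ is
$$\varphi(a)=\frac{(\sqrt a-\sqrt{a-1})^2}{\sqrt{a-1}},$$
which is strictly decreasing. So $V_b$ is strictly concave as a function of $\sqrt a$. When $b=\varphi(a)$, its unique real maximizer is $a$.

Put $a_1=k/(k-1)$, the smallest point of $\Sigma_k$ above $1$, and
$$b_0=\varphi(a_1)=\frac{(\sqrt k-1)^2}{\sqrt{k-1}}<\sqrt{k-1},\qquad b_1=(k-1)(1-\kappa_-).$$
The simplex gives equality in (6), so $V_{b_1}(a_1)=V_{b_1}(1)$. The difference $V_b(a_1)-V_b(1)$ decreases in $b$ and is positive at $b_0$. Hence $b_0<b_1$.

**(i)** By (1), the bound amounts to $\mathcal J_b\le dV_b^*$. Three cases cover all weights.

- If $b\le0$ or $b\ge b_1$, Theorem 3.5 shows that a frame is a maximizer, and (2) applies.
- If $0<b<\sqrt{k-1}$, apply (2) to the frame summands in Theorem 3.6. An exceptional line contributes $V_1(1)\le V_1^*$.
- If $b_0<b<b_1$, the first two cases give $\mathcal J_b\le dV_b(a_1)$ at both endpoints. Both sides are affine in $b$, so the inequality holds in between.

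For the limit, choose a rational $a\in\Sigma_k$ with $V_b(a)$ arbitrarily close to $V_b^*$. Theorem 3.1 provides an $a$-frame in some $\mathbb R^n$. Take $\lfloor d/n\rfloor$ copies of it and a $1$-frame on the remaining dimensions. Then $\mathcal J_b/d\to V_b(a)$.

**(ii)** Aligned $a$-frames attain the bound by (2). Conversely, suppose that the bound is attained. The features are aligned by (1), and we check that they form a frame.

For $b\le0$ or $b>b_1$, this follows from Theorem 3.5. The value $b=b_1$ is excluded by uniqueness. For $0<b<\sqrt{k-1}$, each summand in Theorem 3.6 must have value $V_b^*$ per dimension. An exceptional line would make both $1$ and $2$ optimal, so every summand is an $a$-frame. For $b_0<b<b_1$, equality forces equality at $b_0$, which gives an $a_1$-frame. In each case, (2) and uniqueness identify the redundancy as $a$.

For a sequence of minimizers, let $s$ be a limit point of the bounded sequence $d^{-1}\sum_i\operatorname{tr}A_i^{1/2}$. Evaluate $\mathcal J_{b'}$ on these minimizers and use (8). This gives $V_{b'}^*\ge V_b^*-(b'-b)s$ for all $b'$ near $b$. Since $\Sigma_k$ is compact and the optimal point is unique, $V_b^*$ is differentiable at $b$ with derivative $-\sqrt a$. Hence $s=\sqrt a$.

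**(iii)** A point $a>1$ is uniquely optimal at $b=\varphi(a)\in(0,b_0]$. The point $a=1$ is uniquely optimal for $b_1<b<k-1$. All these values correspond to positive weights. By strict concavity, an isolated point is uniquely optimal whenever it beats its neighbors, which is an open condition. Consecutive points exchange when $V_b(a)=V_b(a')$, and this is (9). ∎

For $k\ge4$, the set $\Sigma_k$ has infinitely many isolated points, so the limiting loss has infinitely many corners. Each step of the staircase also occurs exactly in finite dimension, whenever $d$ is a multiple of the dimension of a corresponding frame.

For $k\ge5$, the set $\Sigma_k$ contains an interval, along which the optimal redundancy varies continuously. A finite-dimensional frame has rational redundancy. So for all but countably many weights in that range, the inequality in (8) is strict for every $d$, although it is sharp in the limit.

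## 4. Examples

The numbers below are evaluations of the closed formulas. No training experiments are reported.

**Toy Example.** For $k=4$, the set $\Sigma_4$ consists of $2$ and the positive numbers $2\pm2/n$ with integer $n\ge1$. With three classes per batch, (9) gives the following transitions.

| Change in redundancy | $\lambda$ |
|---|---|
| $1\to4/3$ | 0.680 |
| $4/3\to3/2$ | 2.039 |
| $3/2\to8/5$ | 2.138 |
| $8/5\to5/3$ | 2.179 |
| accumulation at $2$, from both sides | $(4+2\sqrt2)/3\approx2.276$ |
| $5/2\to8/3$ | 2.336 |
| $8/3\to3$ | 2.349 |
| $3\to4$ | 2.370 |

All of them lie below $1+\sqrt2\approx2.414$, where the full objective still selects orthogonal classes.

**Hyper-parameters.** Luo et al. (2021) recommend $\lambda\approx1$. For $\lambda=1$ and $d\ge k-1$, Theorem 3.5 gives the smallest number of classes per batch for which orthogonality remains optimal.

| Dataset | $k$ | Smallest $m$ |
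|---|---|---|
| ImageCLEF | 12 | 11 |
| Office31 | 31 | 26 |
| Office-Home | 65 | 54 |

As $k\to\infty$, the required fraction tends to $2\sqrt2-2\approx0.83$. Smaller batches need not harm accuracy, since a simplex is still well separated. They do invalidate the guarantee of orthogonality.

## 5. Conclusion

We studied the geometry-aware constraint when each batch contains a subset of the classes. Sampling splits the threshold $1+\sqrt2$ into two, and both are exact for every batch size. When one class is omitted, the optimal redundancy between them runs through the scalars that are sums of $k$ projections, which gives infinitely many transitions for $k\ge4$. The interior of the window for $m\le k-2$ remains open, as does the effect of additional sampling within each class.
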